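\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{fullpage}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\val}{\mathsf{val}}
\newcommand{\last}{\mathsf{end}}
\newcommand{\key}{\mathsf{key}}
\newcommand{\dist}{\mathsf{dist}}
\newcommand{\A}{\mathtt{A}}
\newcommand{\B}{\mathtt{B}}
\def\polylog{\operatorname{polylog}}

\begin{document}

\title{Exact Shortest Paths in CONGEST Are Not Singularly Optimal}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Pandurangan, Robinson, and Scquizzato [STOC 2017] gave a minimum spanning tree algorithm that is optimal in both time and messages, up to polylogarithmic factors, and asked whether shortest paths admit such an algorithm. This paper shows that exact single-source shortest paths do not. We exhibit undirected weighted networks with $n$ nodes, at most $2n$ edges, and diameter $D=\Theta(n^{\alpha})$, for any fixed $1/2\le\alpha<1$, on which every randomized CONGEST algorithm running in $\tilde O(D)$ rounds sends $n^{2-o(1)}/D$ messages. Slower algorithms are known to need only $\tilde O(n)$ messages on these networks. For $D\ge n^{2/3}$ the exponent is tight on sparse networks: we give an algorithm that takes $\tilde O(D)$ rounds and $\tilde O(mn/D)$ messages, where $m$ is the number of edges.

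The lower bound rests on a new result in communication complexity. For every $\eta>0$ there is a $\delta>0$ such that two-party directed reachability on $N$ vertices requires $N^{2-\eta}$ bits, even with $2^{\delta\sqrt{\log N}}$ rounds of interaction. In particular, streaming algorithms for reachability need almost quadratic space when they make polylogarithmically many passes.
\end{abstract}

\section{Introduction}\label{sec:intro}

In the single-source shortest paths (SSSP) problem, each node of a weighted network must learn its exact distance from a given source. The Bellman--Ford algorithm does this in $O(n)$ rounds with $O(mn)$ messages, where $n$ and $m$ are the numbers of nodes and edges. Both bounds have since been improved, by different algorithms.

For time, the natural target is $\tilde O(D+\sqrt n)$ rounds, where $D$ is the unweighted diameter, because of the lower bound of Das Sarma et al.~\cite{DasSarma}.\footnote{The notation $\tilde O(\cdot)$ hides $\polylog(n)$ factors, and $\log$ is to base 2.} Elkin~\cite{ElkinSP} obtained the first sublinear running time. After further progress~\cite{GL,FN}, Chechik and Mukhtar~\cite{CM} reached $\tilde O(\sqrt nD^{1/4}+D)$ rounds, and Cao and Fineman~\cite{CF} reached $\tilde O(n^{2/5+o(1)}D^{2/5}+\sqrt n+D)$ rounds (see also~\cite{RHMGZ}). When $D\ge n^{2/3}$, the former bound is $\tilde O(D)$, so the time complexity is settled. For messages, Ghaffari and Trygub~\cite{GT} gave a deterministic algorithm that sends $\tilde O(m)$ messages, matching the $\Omega(m)$ lower bound for broadcast~\cite{KPPRT}. It runs in $\tilde O(n)$ rounds.

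The minimum spanning tree (MST) problem was once in the same position, with some algorithms optimal in time and others optimal in messages. Pandurangan, Robinson, and Scquizzato~\cite{PRS} showed that one algorithm can attain both $\tilde O(D+\sqrt n)$ rounds and $\tilde O(m)$ messages. Their main difficulty was with networks of large diameter, where moving a single word across the network costs $D$ messages. They closed by asking whether shortest paths, minimum cut, and random walks can also be solved optimally in both measures at once.

We answer this question for exact shortest paths. The answer is negative, and the obstruction arises in the same large-diameter regime.

\subsection{Model and Definitions}\label{sec:model}

We use the synchronous CONGEST model. The network is a connected undirected graph with positive integer edge weights bounded by a polynomial in $n$. Each node has a unique identifier, knows the weights of its incident edges, and knows whether it is the source. In each round it may send one message of $O(\log n)$ bits over each incident edge. Local computation is free.

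Our algorithm needs no other initial knowledge. Our lower bound holds even if the nodes share random bits and know the entire topology, including all identifiers. It therefore applies to both the $KT_0$ and the $KT_1$ variants of the model.

An algorithm \emph{solves SSSP in $T$ rounds and $M$ messages with probability $q$} if, on every input, with probability at least $q$ it stays within both bounds and every node outputs its correct distance. Following~\cite{PRS}, a problem is \emph{singularly optimal} if a single algorithm attains, up to polylogarithmic factors, both its optimal time complexity and its optimal message complexity. These are worst-case complexities in terms of $n$, $m$, and $D$.

A two-party protocol has $r$ \emph{rounds} if the players, Alice and Bob, send at most $r$ messages in alternation. They share random bits, and the last message determines the output.

\subsection{Our Results}\label{sec:results}

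\paragraph{Lower Bound}
For every $\eta>0$ there is a $\delta>0$ with the following property (Theorem~\ref{thm:main}). For sufficiently large integers $N\le D$, there is a network with $n=ND$ nodes, at most $2n$ edges, and diameter $D$, on which solving SSSP in $D\cdot2^{\delta\sqrt{\log N}}$ rounds requires
\[
\Omega\bigl(D\,N^{2-\eta}/\log n\bigr)
\]
messages. Taking $D=\sqrt n$, any algorithm with running time $\tilde O(D+\sqrt n)$ would send $n^{3/2-o(1)}$ messages on some networks with $O(n)$ edges.

\paragraph{Matching Algorithm}
For $D\ge n^{2/3}$, SSSP can be solved with high probability in $\tilde O(D)$ rounds and $\tilde O(mn/D)$ messages (Theorem~\ref{thm:alg}). Consider, for example, sparse networks of diameter $n^{2/3}$. Their optimal time is $\tilde\Theta(n^{2/3})$ and their optimal number of messages is $\tilde\Theta(n)$, but the best time-optimal algorithm sends $n^{4/3\pm o(1)}$ messages. Thus SSSP is not singularly optimal (Corollary~\ref{cor:tight}). Table~\ref{table} compares the bounds.

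\begin{table}[h]
\centering
\begin{tabular}{lcc}
\toprule
Reference & Rounds & Messages\\
\midrule
Bellman--Ford & $O(n)$ & $O(n^2)$\\
Ghaffari and Trygub~\cite{GT} & $\tilde O(n)$ & $\tilde O(n)$\\
This paper, algorithm & $\tilde O(D)$ & $\tilde O(n^2/D)$\\
This paper, lower bound & at most $D\cdot 2^{o(\sqrt{\log n})}$ & at least $n^{2-o(1)}/D$\\
\bottomrule
\end{tabular}
\caption{Exact SSSP with $m=O(n)$ and $D=\Theta(n^\alpha)$, for fixed $2/3\le\alpha<1$.}\label{table}
\end{table}

\paragraph{Communication and Streaming}
Our main tool is a lower bound of $N^{2-\eta}$ bits for two-party reachability on $N$ vertices with $2^{\delta\sqrt{\log N}}$ rounds (Theorem~\ref{thm:cc}). A bound for more than polylogarithmically many rounds is essential here, since an $\tilde O(D)$-time algorithm can cross the network any polylogarithmic number of times. The theorem gives a space lower bound of the same form for multi-pass streaming (Corollary~\ref{cor:stream}).

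\subsection{Other Related Work}\label{sec:related}

\paragraph{Singular Optimality}
Elkin~\cite{ElkinMST} gave a deterministic singularly optimal MST algorithm. Haeupler, Hershkowitz, and Wajc~\cite{HHW} developed round- and message-optimal aggregation primitives, with applications to approximate minimum cut and approximate shortest paths. Algorithms that trade time for messages are known for all-pairs shortest paths~\cite{DPPPR25} and for MST in the $KT_1$ model~\cite{GP,IKM}. These are upper bounds, and do not show that a tradeoff is necessary.

\paragraph{Reachability with Limited Interaction}
Guruswami and Onak~\cite{GO} proved a streaming space bound of roughly $N^{1+\Omega(1/r)}$ for $r$ passes, which is superlinear up to $r=\Theta(\log N/\log\log N)$. Assadi and Raz~\cite{AR} obtained an almost quadratic bound for two passes, and Chen et al.~\cite{CKPSSY} extended it to $o(\sqrt{\log N})$ passes. These are the results closest to Theorem~\ref{thm:cc}, which gives the almost quadratic bound for $2^{o(\sqrt{\log N})}$ passes. On the algorithmic side, Hoppenworth et al.~\cite{HLMT} recently showed that $N^{1/3+o(1)}$ passes suffice with near-linear space.

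\paragraph{Sources of the Techniques}
The convexity argument by which we overlay graphs goes back to Behrend~\cite{Behrend}. Hesse~\cite{Hesse} used such an argument to build unique paths, and Assadi et al.~\cite{AKNS} used it to embed layered hard instances recursively. Placing recursive gadgets on both sides of a dense graph, to hide which part of it matters, appears in~\cite{AR,CKPSSY}. What we add is a recursion in which both the hiding gadgets and the hidden instances are independent hard instances, together with an analysis showing that the number of rounds grows exponentially with its depth.

We pass from queries to communication by the lifting theorem of Chattopadhyay et al.~\cite{CFKMP}. Our network simulation combines the link between time and communication rounds of~\cite{NDP} with averaging over parallel cuts, as in~\cite{DPPPR24}. The matching algorithm is assembled from known techniques~\cite{UY,Nanongkai,RHMGZ}.

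\section{High-Level Overview of the Lower Bound}\label{sec:overview}

\subsection{First Part: A Formula That Resists Parallel Evaluation}

The argument starts from the formula
\begin{equation}\label{eq:gate}
\bigvee_{z\in[C]}\Bigl(\text{address}_z\wedge\bigvee_{x\in[C]}\text{body}_{z,x}\Bigr),
\end{equation}
with the promise that at most one address is true. An algorithm may first find the true address and then inspect only its bodies, which takes $2C$ evaluations in two stages. Or it may inspect everything at once, which takes about $C^2$ evaluations.

We nest the formula to depth $p$, in the addresses as well as in the bodies. The two strategies now use $(2C)^p$ queries in $2^p$ batches, or about $C^{2p}$ queries in one batch. Mixed strategies can do much better than one might expect, since they can work on many addresses before knowing which are needed. We control them with a potential function, and show that, for sufficiently large $C$, having $r$ batches lowers the exponent $2p$ by only $O(\sqrt{p\log 2r})$.

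\subsection{Second Part: From the Formula to a Network}

The direct translation of~\eqref{eq:gate} into a reachability instance uses $C^2$ disjoint graphs for the bodies. We instead overlay them, in the space of slightly more than $C$ graphs. This creates spurious paths, but none of them enters and leaves through the same address. We eliminate them by testing the address on both sides. The final graph has $N\approx C^p$ vertices, so $C^{2p}\approx N^2$.

Finally, we stretch every vertex into a path on $D$ nodes, with Alice's edges at one end and Bob's at the other. An algorithm with $T$ rounds and $M$ messages then yields a protocol with $O(T/D)$ rounds and about $M/D$ words of communication. Hence a fast algorithm needs about $DN^2=n^2/D$ messages.

\section{Description and Analysis of the Lower Bound}\label{sec:lower}

\subsection{The Lookup Formula}\label{sec:formula}

\begin{definition}
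Fix integers $C\ge2$ and $p\ge1$. The \emph{lookup tree} has height $p$. Every internal node $v$ has \emph{address children} $v[z]$ for $z\in[C]$, and \emph{body children} $v[z,x]$ for $z,x\in[C]$. Given an assignment of bits to the leaves, define
\[
\val(v)=\bigvee_{z}\Bigl(\val(v[z])\wedge\bigvee_x\val(v[z,x])\Bigr).
\]
The assignment is \emph{valid} if every internal node has at most one address child of value $1$.
\end{definition}

We now define two random assignments. Every internal node $v$ draws \emph{labels} $z_v,x_v$ uniformly from $[C]$, and is \emph{silent} with probability $\gamma=2^{-p}/10$. All these choices are independent. The \emph{chosen} children of $v$ are $v[z_v]$ and $v[z_v,x_v]$. Let $\last(v)$ be the leaf reached from $v$ by repeatedly moving to the chosen body child; for a leaf, $\last(v)=v$. Let
\[
\key(v)=\last(v[z_v]).
\]
The assignment $I_0$ gives $1$ to the keys of the non-silent nodes and $0$ to every other leaf. The assignment $I_1$ additionally gives $1$ to $\last(\mathrm{root})$.

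A node is \emph{principal} if every step on the path to it from the root goes to a chosen child. The \emph{word} of a leaf is the string in $\{\A,\B\}^p$ that records which steps on its path are address steps and which are body steps. There is exactly one principal leaf for each word.

\begin{lemma}\label{lem:valid}
Both $I_0$ and $I_1$ are always valid. The root has value $0$ under $I_0$, and has value $1$ under $I_1$ with probability at least $9/10$.
\end{lemma}

\begin{proof}
On the path to a key, the last address step and all later steps go to chosen children. On the path to $\last(\mathrm{root})$, all steps do. Hence, if $u$ is a child that is not chosen, $\last(u)$ has value $0$ in both assignments.

We show by induction on the height that $\val(v)=1$ implies $\val(\last(v))=1$. This is trivial for leaves. For an internal node $v$, the induction hypothesis and the previous paragraph show that all children that are not chosen have value $0$. So $\val(v)$ is the conjunction of the values of its two chosen children, and the claim follows from the hypothesis for the chosen body child.

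This proves validity, and shows that the value of the root is the conjunction of the principal leaves. The principal leaf with word $\B^p$ is $\last(\mathrm{root})$, which is not a key. Every other principal leaf is the key of a principal node. There are $2^p-1$ principal internal nodes, and the probability that any of them is silent is at most $1/10$.
\end{proof}

\subsection{A Potential Function on Words}\label{sec:potential}

For a word $a$ and a position $i\in[p]$, let
\[
a^i=a_1\cdots a_{i-1}\,\A\,\B^{p-i}.
\]
If $v_1,\dots,v_p$ are the internal nodes on the path from the root to the principal leaf with word $a$, then $\key(v_i)$ is the principal leaf with word $a^i$. Thus the words $a^i$ describe the leaves that help an algorithm locate the principal leaf with word $a$.

The next lemma provides a schedule in which leaves of smaller potential are found later. Almost all of the helpful leaves are scheduled at most one batch before the leaf that they help to locate.

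\begin{lemma}\label{lem:potential}
Let $r\ge1$ satisfy $\ln(2r)\le p/4$, and put $g=2+4\sqrt{p\ln(2r)}$. There is a function $\Phi:\{\A,\B\}^p\to\mathbb R$ with $\Phi(\B^p)=1$ such that, whenever $\Phi(a)\le2$, the set
\[
U(a)=\{i\in[p]:\Phi(a^i)\le\Phi(a)+1/r\}
\]
contains every $\A$-position of $a$ and at least $p-g$ of its $\B$-positions.
\end{lemma}

\begin{proof}
Let $\beta=\sqrt{\ln(2r)/p}\le1/2$. Extend $a$ by infinitely many $\B$'s, and let $c_i$ be the number of $\A$'s among its first $i$ letters. Define
\[
W_i=\beta(1-\beta)^{i-1}2^{c_i},\qquad R_i=\sum_{j\ge i}W_j,\qquad\Phi(a)=R_1.
\]
Then $\Phi(\B^p)=1$. Since $c_i$ is nondecreasing, $R_i\ge W_i/\beta$. Assume from now on that $\Phi(a)\le2$.

If $a_i=\A$, passing from $a$ to $a^i$ increases no $c_j$, so $i\in U(a)$. There are few such positions. Indeed, $1-\beta\ge4^{-\beta}$ gives
\[
2\ge R_p=(1-\beta)^{p-1}2^{c_p}\ge2^{c_p-2\beta p},
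\]
so $c_p\le1+2\beta p$.

If $a_i=\B$, then
\[
\Phi(a^i)-\Phi(a)=2W_i/\beta-R_i.
\]
Suppose that $i\notin U(a)$, so that this difference exceeds $1/r$. Since $R_i\ge W_i/\beta$, we get $R_i>1/r$. We also get $W_i>\beta R_i/2$, and hence $R_{i+1}<(1-\beta/2)R_i$. The sequence $R_i$ is decreasing and starts at a value of at most $2$. If $q\ge1$ positions lie outside $U(a)$, the last of them therefore satisfies
\[
1/r<R_i\le2e^{-\beta(q-1)/2}.
\]
Thus $q\le1+(2/\beta)\ln(2r)$. The number of $\B$-positions in $U(a)$ is $p-c_p-q\ge p-g$.
\end{proof}

\subsection{Querying the Formula in Few Batches}\label{sec:query}

An \emph{$r$-batch algorithm} queries a set of leaves, receives their values, and continues adaptively, for at most $r$ batches in total.

\begin{lemma}\label{lem:query}
Let $r$ and $g$ be as in Lemma~\ref{lem:potential}. Suppose that a randomized $r$-batch algorithm makes at most $Q$ queries and, on every valid assignment, outputs the value of the root with probability at least $3/5$. Then
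\[
Q\ge\tfrac1{10}\,\gamma^{p}\,C^{2p-g}.
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:valid}, the algorithm outputs $1$ with probability at most $0.4$ on $I_0$, and at least $0.54$ on $I_1$. With the same random bits, the two executions agree unless $\last(\mathrm{root})$ is queried. Hence the execution on $I_0$ queries this leaf with probability at least $1/10$.

In the execution on $I_0$, call a query in batch $s$ \emph{premature} if it is to a principal leaf whose word $a$ satisfies $\Phi(a)\le2-s/r$. Every query to $\last(\mathrm{root})$ is premature, because $\Phi(\B^p)=1$. For a leaf $\lambda$, let $F_\lambda$ be the event that $\lambda$ is queried prematurely in the first batch that contains a premature query. Then
\begin{equation}\label{eq:premature}
\sum_\lambda\Pr[F_\lambda]\ge1/10.
\end{equation}

Fix a leaf $\lambda$, with word $a$. We may assume $\Phi(a)\le2$, since otherwise $F_\lambda$ is empty. Let $v_1,\dots,v_p$ be the internal nodes on its path, and write $U=U(a)$. These objects are not random. Let $I^\lambda$ be defined like $I_0$, from the same random choices, except that the nodes $v_i$ with $i\in U$ are forced to be silent. We make three observations.

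\medskip\noindent\emph{(1) If $F_\lambda$ occurs, the execution on $I^\lambda$ queries $\lambda$.}
Suppose that $F_\lambda$ occurs in batch $s$. Then $\lambda$ is principal. For $i\in U$, the leaf $\key(v_i)$ is principal too, and its word satisfies
\[
\Phi(a^i)\le\Phi(a)+1/r\le2-(s-1)/r.
\]
A query to it before batch $s$ would have been premature, so there was none. The assignments $I_0$ and $I^\lambda$ can differ only at these keys. With the same random bits, the two executions therefore make the same queries up to and including batch $s$.

\medskip\noindent\emph{(2) Given $I^\lambda$, the leaf $\lambda$ is principal with probability at most $C^{-(2p-g)}$.}
Call the following labels \emph{hidden}: $z_{v_i}$ for $i\in U$, and $x_{v_i}$ for every $\B$-position $i$. By Lemma~\ref{lem:potential}, every position contributes at least one hidden label, and at least $p-g$ positions contribute two. For $\lambda$ to be principal, each hidden label must take one prescribed value. It thus suffices to show that $I^\lambda$ does not depend on the hidden labels.

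Consider an internal node $v$ that is not forced to be silent. Its key is determined by $z_v$, which is not hidden, and by the labels in the subtrees of its address children. If such a subtree contained some $v_j$, we would have $v=v_i$ for an $\A$-position $i$. But all $\A$-positions belong to $U$, so $v$ would have been forced to be silent. Hence $\key(v)$ does not depend on the hidden labels, and neither does $I^\lambda$.

\medskip\noindent\emph{(3) The assignment $I^\lambda$ is distributed as $I_0$ conditioned on an event of probability at least $\gamma^p$.}
The event is that $v_i$ is silent for every $i\in U$.

\medskip
The algorithm's random bits are independent of the labels, so these observations give
\[
\Pr[F_\lambda]\le C^{-(2p-g)}\Pr[\lambda\text{ is queried on }I^\lambda]
\le C^{-(2p-g)}\gamma^{-p}\Pr[\lambda\text{ is queried on }I_0].
\]
The last probabilities sum to at most $Q$ over all leaves. The lemma follows from~\eqref{eq:premature}.
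\end{proof}

\subsection{Encoding the Formula as a Reachability Instance}\label{sec:graph}

A \emph{frame} of length $\Lambda$ is a vertex set partitioned into layers $0,\dots,\Lambda$, with a source in layer $0$ and a sink in layer $\Lambda$. In the \emph{reachability problem} on a frame, Alice and Bob each hold a set of edges directed from one layer to the next. They must decide whether the union contains a path from the source to the sink. The frame is known to both.

Fix a constant $d\ge5$, let $p$ be sufficiently large in terms of $d$, and set
\[
k=2^{dp},\qquad C=k^{d-3},\qquad L=(C+C^2)^p,\qquad b=\lceil c_*\log L\rceil.
\]
Here $L$ is the number of leaves, and $c_*$ is the absolute constant of Theorem~\ref{thm:lift} below. Note that $b=O(p^2)$. For each leaf $\lambda$, give Alice a string $X_\lambda\in\{0,1\}^b$ and Bob a string $Y_\lambda\in\{0,1\}^b$. These strings \emph{encode} the assignment $\lambda\mapsto\langle X_\lambda,Y_\lambda\rangle\bmod2$.

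\begin{lemma}\label{lem:graph}
There is a frame with at most $2^{(d+1)^2p^2}$ vertices on which each player can turn his or her strings into an edge set, without communication, so that the following holds. If the encoded assignment is valid, the sink is reachable from the source if and only if the root has value $1$.
\end{lemma}

\begin{proof}
Inner products of vectors in $[k]^d$ take at most $dk^2$ values, and $k^d/(dk^2)\ge C$. We can therefore fix a set $Z\subseteq[k]^d$ of $C$ vectors with the same Euclidean norm. For each $z\in Z$, we can also fix a set $P_z\subseteq[k]^d$ of $C$ vectors with the same inner product with $z$. We index address children by $z\in Z$, and body children by pairs $(z,x)$ with $x\in P_z$.

We build a graph $G(v)$ for each node $v$ of the lookup tree. Its frame depends only on the height $j$ of $v$, and has length $\Lambda_j$ and $N_j$ vertices.

\medskip\noindent\emph{Leaves.}
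For a leaf with strings $X,Y$, take vertices $(i,\sigma)$ in layer $2i$, for $0\le i\le b$, and $(i,\sigma,\xi)$ in layer $2i-1$, for $1\le i\le b$. Here $\sigma,\xi\in\{0,1\}$. Alice holds the edges $(i-1,\sigma)\to(i,\sigma,X_i)$, and Bob holds the edges $(i,\sigma,\xi)\to(i,\sigma\oplus\xi Y_i)$. The source $(0,0)$ reaches the sink $(b,1)$ exactly when the inner product is odd. We have $\Lambda_0=2b$ and $N_0=6b+2$.

\medskip\noindent\emph{Internal nodes.}
Let the graphs of the children of $v$ have frame $V$, with length $\Lambda=\Lambda_j$, source $s$, and sink $t$. The \emph{overlay} has vertex set $V\times[(\Lambda+1)k]^d$, and $(u,y)$ lies in the layer of $u$. For each body child $v[z,x]$, and each edge $u\to u'$ of its graph from layer $i-1$ to layer $i$, the overlay contains the edge
\[
\bigl(u,\;x+(i-1)z\bigr)\longrightarrow\bigl(u',\;x+iz\bigr).
\]
The graph $G(v)$ consists of the overlay, a new source, a new sink, and two separate copies of $G(v[z])$ for each $z\in Z$, called its \emph{entry} and \emph{exit} copies. Every copied edge stays with its owner. For each $z$, Alice also receives the following fixed edges:
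\begin{enumerate}
\item from the new source to the source of the entry copy;
\item from the sink of the entry copy to $(s,x)$, for every $x\in P_z$;
\item from $(t,x+\Lambda z)$, for every $x\in P_z$, to the source of the exit copy;
\item from the sink of the exit copy to the new sink.
\end{enumerate}
The result is layered, with $\Lambda_{j+1}=3\Lambda_j+4$.

\medskip\noindent\emph{Correctness.}
We use induction on the height. If $\val(v[z])=\val(v[z,x])=1$, the paths for these children combine into a path through $G(v)$.

Conversely, a path through $G(v)$ traverses an entry copy and an exit copy. Both belong to address children of value $1$, so by validity they have the same index $z$. The path thus crosses the overlay from $(s,x)$ to $(t,x'+\Lambda z)$, for some $x,x'\in P_z$. Its edges in the overlay change the second coordinate by vectors $z_1,\dots,z_\Lambda\in Z$, and
\[
\sum_{i=1}^{\Lambda}\langle z_i,z\rangle=\langle x'-x+\Lambda z,\,z\rangle=\Lambda\|z\|^2.
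\]
All vectors in $Z$ have the same norm, so $\langle z_i,z\rangle\le\|z\|^2$, with equality only if $z_i=z$. Hence every $z_i$ equals $z$. The $i$-th edge therefore has direction $z$ and starts at second coordinate $x+(i-1)z$. Only the child $v[z,x]$ contributes such edges to this layer. The first coordinates thus form a path through $G(v[z,x])$, which gives $\val(v[z,x])=1$ and $\val(v)=1$.

\medskip\noindent\emph{Size.}
For $j\le p$ and large $p$, we have $\Lambda_j+2=3^j(2b+2)\le4^p$. Consequently
\[
N_{j+1}\le2+2CN_j+(4^pk)^dN_j\le4\cdot2^{(d^2+2d)p}N_j,
\]
and $N_p\le(6b+2)\,4^p\,2^{(d^2+2d)p^2}\le2^{(d+1)^2p^2}$.
\end{proof}

\subsection{The Communication Lower Bound}\label{sec:cc}

We use the following special case, for the inner product gadget, of the round-preserving randomized lifting theorem of Chattopadhyay, Filmus, Koroth, Meir, and Pitassi. In their terminology, an algorithm that queries in batches is a parallel decision tree.

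\begin{theorem}[{\cite[Section 5]{CFKMP}}]\label{thm:lift}
There is an absolute constant $c_*$ such that the following holds for all sufficiently large $L$ and $b=\lceil c_*\log L\rceil$. Let $\Pi$ be a public-coin protocol with $r$ rounds and $K\le L$ bits, in which each player holds $L$ strings of $b$ bits. There is a randomized algorithm that makes $O(K+1)$ queries to $I\in\{0,1\}^L$, in $O(r)$ batches, and whose output is within statistical distance $1/20$ of the transcript of $\Pi$ on a uniformly random encoding of $I$.
\end{theorem}

\begin{theorem}\label{thm:cc}
For every $\eta>0$ there is a $\delta>0$ such that, for all sufficiently large $N$, some frame with $N$ vertices has the following property. Every protocol that solves reachability on it with error at most $1/3$, in at most $2^{\delta\sqrt{\log N}}$ rounds, communicates at least $N^{2-\eta}$ bits in the worst case.
\end{theorem}

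\begin{proof}
Choose $d\ge5$ with $2(d-4)^2/(d+2)^2\ge2-\eta$, and let $\delta=1/(d^2(d+2))$. Let $p$ be the largest integer with $2^{(d+1)^2p^2}\le N$. For large $N$ we have $N\le2^{(d+2)^2p^2}$. Take the frame of Lemma~\ref{lem:graph}, padded to $N$ vertices.

Consider a protocol as in the statement, using $K$ bits. It has at most $2^{p/d^2}$ rounds. It suffices to show that $\log K\ge2(d-4)^2p^2$. This is immediate if $K>L\ge C^{2p}$, so assume $K\le L$.

By Lemma~\ref{lem:graph}, the protocol computes the value of the root on every encoding of a valid assignment, with error at most $1/3$. Theorem~\ref{thm:lift} turns it into an algorithm with $O(K+1)$ queries, $r=O(2^{p/d^2})$ batches, and success probability at least $2/3-1/20>3/5$. For large $p$, we have $\ln(2r)\le p/d^2$, and so $g\le2+4p/d\le6p/d$. Since $\log C=d(d-3)p$, Lemma~\ref{lem:query} gives
\begin{align*}
\log K&\ge(2p-6p/d)\,d(d-3)p-p^2-O(p)\\
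&=\bigl(2(d-3)^2-1\bigr)p^2-O(p)\;\ge\;2(d-4)^2p^2.\qedhere
\end{align*}
\end{proof}

\begin{corollary}\label{cor:stream}
For every $\eta>0$ there is a $\delta>0$ such that, for large $N$, every streaming algorithm that decides $s$--$t$ reachability in $N$-vertex directed graphs, with error at most $1/3$ and at most $2^{\delta\sqrt{\log N}}$ passes, uses at least $N^{2-\eta}$ bits of space. The same holds for the exact $s$--$t$ distance in unweighted undirected graphs.
\end{corollary}

\begin{proof}
Stream Alice's edges and then Bob's. An algorithm with $P$ passes and $S$ bits gives a protocol with $2P$ rounds and $O(PS)$ bits. Apply Theorem~\ref{thm:cc} with $\eta/2$, and halve the resulting $\delta$. For the last claim, the sink of a frame of length $\Lambda$ is reachable exactly when its distance from the source, ignoring directions, is $\Lambda$.
\end{proof}

\subsection{From Protocols to Networks}\label{sec:network}

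For integers $3\le N\le D$, the network $H_{N,D}$ consists of $N$ disjoint paths, called \emph{wires}, with $D$ nodes each. The $i$-th nodes of the wires form \emph{column} $i$, for $0\le i\le D-1$. We add a clique on column $0$ and another on column $D-1$. The network has $n=ND$ nodes and $N(D-1)+N(N-1)\le2n$ edges. Nodes of different wires in columns $i$ and $j$ are at distance $\min\{i+j+1,\,2D-i-j-1\}$, so the diameter is $D$.

\begin{lemma}\label{lem:simulation}
Suppose that an algorithm solves SSSP on $H_{N,D}$, with weights in $\{1,n,n^2\}$, in $T$ rounds and $M$ messages with probability $3/4$. Then reachability on every frame with $N$ vertices has a protocol with error at most $1/3$, with $O(T/D+1)$ rounds, and with $O((M/D)\log n+T/D+1)$ bits.
\end{lemma}

\begin{proof}
Let the frame have length $\Lambda$, and assign one wire to each of its vertices. Wire edges have weight $1$. A clique edge in column $0$ has weight $n$ if Alice holds an edge between the corresponding vertices, and weight $n^2$ otherwise. Bob's edges determine the weights in column $D-1$ in the same way. Let $s$ and $t$ be the nodes in column $0$ on the wires of the source and the sink.

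If the sink is reachable, then $\dist(s,t)\le\Lambda n+N(D-1)<(\Lambda+1)n$. Conversely, a path of weight less than $(\Lambda+1)n\le n^2$ uses at most $\Lambda$ clique edges, all of weight $n$. Each changes the layer by one, so on an $s$--$t$ path they must all go forward. Thus $\dist(s,t)$ decides the instance.

The players simulate the algorithm with source $s$, using their shared random bits. Let $\Delta=\lfloor(D-1)/2\rfloor$. They draw $i$ uniformly from $\{0,\dots,\Delta-1\}$ and set $j=i+\Delta\le D-2$. Alice maintains the states of columns $0,\dots,j$, and Bob those of columns $i+1,\dots,D-1$. Each knows the required initial states.

Suppose that they know their states after round $\tau$. Information travels one column per round. So, for $0\le u<\Delta$, Alice can compute by herself the states after round $\tau+u$ of all columns up to $j-u$. In particular, she knows all messages from column $i$ to column $i+1$ in rounds $\tau+1,\dots,\tau+\Delta$. Symmetrically, Bob knows all messages from column $j+1$ to column $j$ in these rounds. They exchange these two lists, tagging each message with its wire and with its round relative to $\tau$. Each player now knows everything that enters his or her columns, and advances to round $\tau+\Delta$. After $\lceil T/\Delta\rceil$ exchanges, Alice announces the answer given by the output of $t$.

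Each listed message costs $O(\log n)$ bits, and ending a list costs $O(1)$ bits. A message of the algorithm is listed for at most one value of $i$. In a successful execution, therefore, more than $12M/\Delta$ messages are listed with probability at most $1/12$. The players abort if this limit would be exceeded. They succeed with probability at least $\frac34\cdot\frac{11}{12}>\frac23$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
For every $\eta\in(0,1)$ there is a $\delta>0$ such that the following holds for all sufficiently large $N$ and all $D\ge N$. The network $H_{N,D}$ has $n=ND$ nodes, at most $2n$ edges, and diameter $D$. If an algorithm solves SSSP on it in $T\le D\cdot2^{\delta\sqrt{\log N}}$ rounds and $M$ messages with probability $3/4$, then
\[
M=\Omega\bigl(D\,N^{2-\eta}/\log n\bigr).
\]
This holds even if the nodes know the topology and share random bits.
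\end{theorem}

\begin{proof}
Let $\delta$ be half the constant of Theorem~\ref{thm:cc}. For large $N$, the protocol of Lemma~\ref{lem:simulation} has at most $2^{2\delta\sqrt{\log N}}$ rounds. Hence $O((M/D)\log n+T/D+1)\ge N^{2-\eta}$. Since $T/D\le N^{o(1)}$, the bound follows.
\end{proof}

\section{A Matching Algorithm}\label{sec:alg}

We now show that the running time considered in Theorem~\ref{thm:main} is attainable when $D\ge n^{2/3}$, with essentially the number of messages that the theorem requires.

\begin{theorem}\label{thm:alg}
Let $h=\max\{D,\lceil n^{2/3}\rceil\}$. SSSP can be solved in $\tilde O(h)$ rounds and $\tilde O(mn/h)$ messages with high probability.
\end{theorem}

\subsection{Proof of Theorem~\ref{thm:alg}}

The source $s$ first builds a breadth-first search tree, and distributes $n$, the largest weight, and an upper bound on $D$ that is within a factor of two. This takes $O(D)$ rounds and $O(m)$ messages. Using this bound in place of $D$ changes $h$ by at most a constant factor.

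The algorithm modifies the weights as it runs. In this section, weights are therefore nonnegative integers of polynomial size, or $\infty$, and may differ in the two directions of an edge.

\subsubsection{Part 1: Approximate Distances}

The following lemma uses the sampling of Ullman and Yannakakis~\cite{UY} and the rounding and scheduling of Nanongkai~\cite{Nanongkai}.

\begin{lemma}\label{lem:approx}
Suppose that each node $u$ holds an offset $o(u)$, which is a nonnegative integer of polynomial size or $\infty$. Let $\rho(v)=\min_u\{o(u)+\dist(u,v)\}$, and let $1/\polylog(n)\le\varepsilon\le1$. With high probability, in $\tilde O(h)$ rounds and $\tilde O(mn/h)$ messages, every node $v$ can compute an integer between $\rho(v)$ and $(1+\varepsilon)\rho(v)$, or $\infty$ if $\rho(v)=\infty$.
\end{lemma}

\begin{proof}
Let $\xi=\varepsilon/5$. The \emph{value} of a path is its weight plus the offset of its first node. We first describe a \emph{short search}. For each power of two $Y\ge1$ up to a polynomial bound, put $\mu=\xi Y/(h+1)$, and replace every finite weight and offset $y$ by $\lfloor y/\mu\rfloor+1$. Run for $\lceil(h+1)(1+1/\xi)\rceil$ steps, in which each node notifies its neighbors once, at the step equal to its least rounded path value. A node reached at step $\tau$ records $\lfloor\mu\tau\rfloor$, and keeps its smallest record over all $Y$.

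Records never fall below the true minimum value, which is an integer. A path with at most $h$ edges and value $y\le Y$ gives a record of at most $\lfloor y+\xi Y\rfloor$. For the least such $Y$, this is at most $(1+2\xi)y$, including when $y=0$. A short search takes $\tilde O(h)$ steps, and each node sends in $O(\log n)$ of them.

Sample each node into a set $S$ with probability $\min\{1,c\ln n/h\}$, for a large constant $c$. Fix an optimal simple path for every $v$ with $\rho(v)<\infty$. With high probability, $|S|=\tilde O(n/h)$, and any $h$ consecutive nodes of a fixed path include a sample.

Run one short search with the given offsets, and one from each sample (with offset $0$ there and $\infty$ elsewhere). The root chooses and broadcasts an independent uniform delay in $[h]$ for each search. Since $|S|=\tilde O(h)$, a Chernoff bound shows that only $\tilde O(1)$ searches use any one node in any one step. All searches together thus take $\tilde O(h)$ rounds and $\tilde O(mn/h)$ messages.

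Each sample sends its $|S|+1$ estimates to the root. These are $\tilde O(n^2/h^2)=\tilde O(h)$ words in total. With pipelining, this takes $\tilde O(h)$ rounds and $\tilde O(Dn^2/h^2)=\tilde O(n^2/h)$ messages. The root computes least path values in the resulting graph on $S$, using the estimates of the first search as offsets, and returns them to the samples. Cutting a fixed path at its samples leaves pieces of at most $h$ edges. So each sample on it receives a value within a factor $1+2\xi$ of its optimum.

Each sample lowers its offset to the value received, if that is smaller, and the nodes run one more short search. The result lies between $\rho(v)$ and $(1+2\xi)^2\rho(v)\le(1+\varepsilon)\rho(v)$.
\end{proof}

\subsubsection{Part 2: Exact Distances}

We use the smoothing reduction of Rozho\v{n} et al.~\cite{RHMGZ}; see also~\cite{CF}. We include a proof in order to account for its messages.

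\begin{lemma}\label{lem:smooth}
Suppose that all weights are finite. With $O(\log n)$ applications of Lemma~\ref{lem:approx} and $O(\log n)$ exchanges between neighbors, the nodes can compute integers $\phi(v)$ such that $\phi(s)=0$, $\phi(v)\ge\dist(s,v)/2$ for all $v$, and $\phi(v)\le\phi(u)+w(u,v)$ for every edge $(u,v)$.
\end{lemma}

\begin{proof}
Choose $J=O(\log n)$ with $2^{J-1}\ge J\max_v\dist(s,v)$, and let $\theta_j=2^{J-1-j}$. We compute integer functions $f_0,\dots,f_J$ such that $f_j(s)=0$, $f_j(v)\ge J\dist(s,v)$, and
\begin{equation}\label{eq:smooth}
f_j(v)\le f_j(u)+(J+j)\dist(u,v)+\theta_j\qquad\text{for all }u,v.
\end{equation}
Start with $f_0(s)=0$ and $f_0(v)=\theta_0$ elsewhere. Given $f_j$ with $j<J$, define
\[
f^*(v)=\min_u\{f_j(u)+(J+j+1)\dist(u,v)\}.
\]
By the triangle inequality, any integer function $f_{j+1}\le f_j$ with $f^*\le f_{j+1}\le f^*+\theta_j/2$ has the required properties.

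Let $u$ attain the minimum for $v$. Comparing $f^*(v)\le f_j(v)$ with~\eqref{eq:smooth} gives $\dist(u,v)\le\theta_j$. Every node $x$ on a shortest path from $u$ to $v$ then satisfies
\[
f_j(u)\le f_j(x)\le f_j(u)+2J\theta_j.
\]
The first inequality holds because otherwise $x$ would be a better choice than $u$, and the second follows from~\eqref{eq:smooth}.

Partition the integers into windows of length $6J\theta_j$ in two ways, shifted from each other by $3J\theta_j$. In one of the two partitions, all values of $f_j$ on this path lie in a single window. For each partition, apply Lemma~\ref{lem:approx} with $\varepsilon=1/(12J)$ to the following instance. Edges between different windows get weight $\infty$, other weights are multiplied by $J+j+1$, and the offset of $x$ is $f_j(x)$ minus the left end of its window. Then add the left end back to each result.

Both results are at least $f^*(v)$, and one of them is at most $f^*(v)+\varepsilon\cdot6J\theta_j=f^*(v)+\theta_j/2$. Let $f_{j+1}(v)$ be the minimum of these results and $f_j(v)$.

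Finally, $\theta_J=1/2$, so integrality gives $f_J(v)\le f_J(u)+2Jw(u,v)$ for every edge. Take $\phi=\lceil f_J/(2J)\rceil$.
\end{proof}

\subsubsection{Putting Everything Together}

Apply Lemma~\ref{lem:smooth}, and replace each weight $w(u,v)$ by $w(u,v)+\phi(u)-\phi(v)$. The weights remain nonnegative integers, and each distance $\dist(s,v)$ drops by $\phi(v)$, which is at least half of it. After $O(\log n)$ repetitions all distances from $s$ are zero, and the sum of the values $\phi(v)$ is the original distance to $v$. The partial sums never exceed that distance, so the weights stay polynomial. In total we use $O(\log^2n)$ applications of Lemma~\ref{lem:approx} and $O(m\log^2n)$ further messages. This proves Theorem~\ref{thm:alg}.

\begin{corollary}\label{cor:tight}
Fix $2/3\le\alpha<1$, and consider networks with $m=O(n)$ and $D=\Theta(n^\alpha)$. Every algorithm that solves SSSP on them in $\tilde O(D)$ rounds needs $n^{2-\alpha-o(1)}$ messages, and some such algorithm uses $\tilde O(n^{2-\alpha})$ messages. Exact SSSP is not singularly optimal.
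\end{corollary}

\begin{proof}
With $N=\Theta(n^{1-\alpha})$, every polylogarithmic factor is eventually smaller than $2^{\delta\sqrt{\log N}}$. So Theorem~\ref{thm:main} applies for every fixed $\eta$, which gives the lower bound. Theorem~\ref{thm:alg} gives the upper bound. On these networks, a singularly optimal algorithm would have to match both the $\tilde O(D)$ rounds of Theorem~\ref{thm:alg} and the $\tilde O(m)=\tilde O(n)$ messages of~\cite{GT}. This is impossible, since $2-\alpha>1$.
\end{proof}

\section{Conclusions}

Exact shortest paths, unlike minimum spanning trees, cannot be computed optimally in time and messages at once. On sparse networks of diameter $n^\alpha$, with $2/3\le\alpha<1$, insisting on optimal time multiplies the number of messages by $n^{1-\alpha\pm o(1)}$.

Our bounds do not determine the whole tradeoff. For message-optimal algorithms we prove a slowdown of $2^{\Omega(\sqrt{\log n})}$, which is more than polylogarithmic but less than polynomial, and we have no matching algorithm. Our proof also does not rule out $\tilde O(\sqrt n)$ rounds together with $\tilde O(m)$ messages on networks of polylogarithmic diameter.

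\end{document}
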